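\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Lap}{\mathcal L}
\newcommand{\ii}{\mathrm i}

\begin{document}

\title{Estimating the Shape of a Dose--Response Curve from Two Patients per Cluster under Additive Unmeasured Within- and Between-Cluster Confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When unmeasured confounders act both within and between clusters, least squares, fixed effect, mixed model and preference-based instrumental variable estimators of a dose effect are in general all inconsistent. We ask what can still be estimated, and how accurately, if the dose--response curve is allowed to be nonlinear. We assume that cluster-level and patient-level terms are independent and enter both dose and outcome additively. Under moment and support conditions, two patients per cluster determine the curve up to a straight line, and larger clusters determine no more. A difference-in-differences of reweighted means removes both types of confounding, and estimates finitely many nonlinear terms at rate $m^{-1/2}$ from $m$ clusters. Our main result concerns unrestricted curves. Suppose that the dose has a normal component at each level, and that its remaining components have tails bounded by $\exp(-|x|^q)$, up to constants, with $q>2$. Then the confounding bias of the ordinary regression curve can be estimated, up to a line and uniformly on a compact interval, at rate $m^{-1/2+\eta}$ for every $\eta>0$. Hence contrasts that ignore straight lines have the same minimax rate over H\"older classes as they have without confounding. The tail condition is sharp: for $q=2$ there are classes in which no estimator attains $m^{-1/4-\eta}$, however smooth the curve.
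\end{abstract}

\section{Introduction}

Observational studies of treatment dose usually collect patients from many facilities or physicians. The dose then reflects both the practice of the cluster and the condition of the patient, and each may be related to the outcome through variables that were not recorded. In studies of erythropoiesis-stimulating agents and hemoglobin, for example, quality of care confounds comparisons between dialysis facilities, and responsiveness to the drug confounds comparisons within them.

Li, Lee, Port and Robinson \cite{Li20}, extending \cite{Li15}, derived the resulting bias of ordinary least squares (OLS), fixed effect models (FE), linear mixed models (LMM) and preference-based instrumental variable analysis (IVA) for a linear dose effect. FE removes between-cluster confounding. IVA removes within-cluster confounding as the clusters become large. With both types present, none of the four is consistent in general. The authors named nonlinear associations as a topic for further work, noting that nonlinearity could add bias.

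We ask whether the nonlinear part of the effect can be estimated when both types of confounding are present and the clusters are small. Under an additive two-level model it can. With the moment and support conditions of Assumption~\ref{a1}, clusters of size two identify the curve up to a straight line (Theorem~\ref{t1}), and finitely many nonlinear terms have a closed-form root-$m$ estimator (Theorem~\ref{t2}). With the normal dose errors of \cite{Li20}, and confounders that are normal, bounded or suitably light-tailed, the bias of a nonparametric regression can be estimated up to a line at a nearly parametric rate (Theorem~\ref{t3}). Confounding then costs nothing, to first order, in estimating the shape of the curve. This can fail for non-normal confounders with normal-like tails (Theorem~\ref{t4}).

If the dose preference of each cluster were observed, identification up to a line would be a familiar argument. The mean outcome would be a sum of functions of the preference, of the patient's deviation from it, and of their total. This is the structure of the age--period--cohort model, in which curvatures are estimable and slopes are not \cite{Holford}. It is also a control function model \cite{NPV,GuoSmall} with a direct effect of the instrument. Related methods that allow such direct effects use observed instruments or periods, together with a valid majority \cite{LiGuo}, a nonlinear first stage \cite{GZB} or crossing dose distributions \cite{DHS}.

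In small clusters the preference is not observed, and a second patient's dose is only a noisy measurement of it. We use Kotlarski's identity \cite{Kotlarski}, as does the literature on repeated measurements \cite{HNIP,Schennach}. General deconvolution bounds for normal errors are logarithmic for finitely smooth targets \cite{FanTruong}. For targets as smooth as a normal density they are polynomial, with an exponent below $1/2$ that depends on a variance ratio \cite{Lacour}. We obtain every exponent below $1/2$, whatever the ratio, with all variances and confounder distributions unknown. The analytic step is an application of the two-constants theorem \cite{Ransford}. It is close in spirit to the comparison of distances between compactly supported normal mixtures by Jung and Gao \cite{JungGao}, which also loses only a vanishing amount in the exponent. To our knowledge, neither the reweighting estimator nor the rate results have appeared before.

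\section{Between- and Within-Cluster Confounders with a Nonlinear Effect}

\subsection{True Models}

There are $m$ independent and identically distributed clusters of fixed size $n\ge2$. Let $B_i$ and $W_{ij}$ be the unmeasured between- and within-cluster confounders. We replace the linear effect in the true models of \cite{Li20} by a continuous function $g$:
\begin{align*}
T_{ij}&=a_{0i}+B_i'\alpha_b+W_{ij}'\alpha_w+\epsilon^t_{ij},\\
Y_{ij}&=g(T_{ij})+b_{0i}+B_i'\beta_b+W_{ij}'\beta_w+\epsilon^y_{ij}.
\end{align*}
In \cite{Li20} the errors $a_{0i},b_{0i},\epsilon^t_{ij},\epsilon^y_{ij}$ are independent and normal. Measured covariates with the same two-level structure may be left in $B_i$ and $W_{ij}$. Collecting the terms at each level gives
\begin{equation}\label{model}
T_{ij}=A_i+X_{ij},\qquad Y_{ij}=g(T_{ij})+U_i+V_{ij}.
\end{equation}
The outcome under dose $t$ would be $g(t)+U_i+V_{ij}$. Between-cluster confounding is dependence between $A_i$ and $U_i$, and within-cluster confounding is dependence between $X_{ij}$ and $V_{ij}$. We drop the index $i$ when possible and set $EX=0$ by moving a constant to $A$. We write $f_Z$ for the density of $Z$ and $M_Z(z)=Ee^{zZ}$.

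\begin{assumption}\label{a1}
The pairs $(A,U),(X_1,V_1),\dots,(X_n,V_n)$ are independent, and the last $n$ have a common distribution. Both $A$ and $X$ have positive densities on $\mathbb R$ and finite moment generating functions near zero. The variables $g(T_1)$, $U$ and $V_1$ have finite fourth moments.
\end{assumption}

The form of the dependence inside each pair is unrestricted. For the nonparametric results we also use the normal errors. Fix $q\ge2$ and $R>1$.

\begin{assumption}\label{a2}
We have $(A,U)=(A^0,U^0)+(A^1,U^1)$ with independent summands. The first is centered bivariate normal, with $\sigma^2=\Var A^0\in[1/R,R]$ and $\Var U^0\le R$. The second satisfies
\[
E\exp(|A^1|^q/R)\le R,\qquad E|U^1|^4\le R .
\]
The same holds for $(X,V)=(X^0,V^0)+(X^1,V^1)$, with $\tau^2=\Var X^0$.
\end{assumption}

Let $\theta$ denote the distributions of $(A,U)$ and $(X,V)$, and let $\Theta(q,R)$ be the set allowed by Assumption~\ref{a2}. Let $\mathcal P(q,R)$ be the set of models satisfying both assumptions and $Eg(T_1)^4\le R$. With normal errors, the case $q>2$ covers normal confounders, bounded confounders of any distribution, and independent sums of the two.

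\subsection{Shape and Bias}

By the \emph{shape} of $g$ we mean $g$ up to the addition of an affine function. For a compact interval $I$, put
\[
\|f\|_I^\circ=\inf_{a,b}\ \sup_{t\in I}|f(t)-a-bt| .
\]
A \emph{shape contrast} is a sum $\lambda(g)=\sum_l\lambda_lg(t_l)$ over finitely many distinct doses, with nonzero weights satisfying $\sum\lambda_l=\sum\lambda_lt_l=0$. An example is $g(t+1)-2g(t)+g(t-1)$, which measures diminishing returns.

An ordinary regression of outcome on dose estimates
\[
r(t)=E(Y_1\mid T_1=t)=g(t)+c(t),\qquad c(t)=E(U+V_1\mid T_1=t).
\]
The bias function $c=c_\theta$ depends only on $\theta$. It is the nonparametric counterpart of the OLS bias formula in \cite{Li20}, and it need not be affine when the confounders are not normal.

\section{Methods}

\subsection{\underline{Reweighted Difference-in-Differences}}

Take two patients from each cluster and give the cluster the weight
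\begin{equation}\label{weight}
w(u,v)=\exp\{u(T_1-T_2)+vT_2\}=e^{vA}\,e^{uX_1}\,e^{(v-u)X_2}.
\end{equation}
The weight is observable. For the first patient, $u$ changes only the distribution of the patient-level terms, and $v$ changes only that of the cluster-level terms. Reweighting therefore imitates a factorial experiment in which each type of confounding contributes only a main effect. For a variable $Z$, define the weighted mean and its interaction contrast by
\begin{align*}
\Lambda_Z(u,v)&=E\{Zw(u,v)\}/Ew(u,v),\\
\Delta_Z(u,v)&=\Lambda_Z(u,v)-\Lambda_Z(u,0)-\Lambda_Z(0,v)+\Lambda_Z(0,0).
\end{align*}
Here $(u,v)$ ranges over an open square $\mathcal S$, centered at the origin, on which $Ew^4<\infty$. Sample versions replace expectations by averages over clusters.

To fit a curve $g(t)=a+bt+\beta'p(t)$ with known $p=(p_1,\dots,p_K)'$, choose points $(u_l,v_l)\in\mathcal S$ for $l=1,\dots,K$. Let $H$ be the matrix with entries $H_{ll'}=\Delta_{p_{l'}(T_1)}(u_l,v_l)$. The estimator is
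\begin{equation}\label{betahat}
\widehat\beta=\widehat H^{-1}\big(\widehat\Delta_{Y_1}(u_l,v_l)\big)_{l\le K}.
\end{equation}

\subsection{\underline{Bias-Corrected Nonparametric Regression}}\label{s:np}

For an unrestricted curve we estimate $c$ and subtract it. Let $J=(J_0,J_1,J_2)$, where
\[
J_0(z)=Ee^{zT_1},\quad J_1(z)=E(T_2e^{zT_1}),\quad
J_2(t,z)=f_T(t)^2\Cov(Y_1,e^{zT_2}\mid T_1=t).
\]
Conditioning on $T_1$ removes $g(T_1)$ from the covariance, so $J=J_\theta$ does not depend on $g$. We estimate $J_0$ and $J_1$ by sample means. With $N=\log m$, $S_N(t)=\sin(Nt)/(\pi t)$ and $m'=\lfloor m/2\rfloor$, we set
\[
\widehat J_2(t,z)=\frac1{m'}\sum_{i=1}^{m'}S_N(t-T_{i1})\,S_N(T_{i1}-T_{i+m',1})\,Y_{i1}\big(e^{zT_{i2}}-e^{zT_{i+m',2}}\big).
\]
Enlarge $I$ if necessary so that it contains $[0,1]$, and define
\[
\|J\|_\kappa=\sup_{t\in I,\,z\in\mathbb R}e^{-\kappa z^2}\{|J_0(z)|+|J_1(z)|+|J_2(t,z)|\},
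\]
where $\kappa=\kappa(q,R,I)$ is the constant of Lemma~\ref{l3}. Choose $\widehat\theta\in\Theta(q,R)$ to minimize $\|\widehat J-J_\theta\|_\kappa$ to within $1/m$. For any regression estimator $\widehat r$, put
\[
\widehat c=c_{\widehat\theta},\qquad \widehat g=\widehat r-\widehat c .
\]

\section{Estimation in the Presence of Both Types of Confounders}

All proofs are in the Appendix.

\subsection{What Is Identified}

\begin{theorem}\label{t1}
Let Assumption~\ref{a1} hold.
\begin{enumerate}
\item[(a)] $\Delta_{Y_1}=\Delta_{g(T_1)}$ on $\mathcal S$.
\item[(b)] For continuous $f$ with $Ef(T_1)^4<\infty$, $\Delta_{f(T_1)}$ vanishes on $\mathcal S$ if and only if $f$ is affine.
\item[(c)] For every $n\ge2$, the curves compatible with Assumption~\ref{a1} and the distribution of the data are exactly $g(t)+a+bt$, $a,b\in\mathbb R$.
\end{enumerate}
\end{theorem}

Apart from an irrelevant constant, the linear term is thus the only feature of the curve that the two confounders hide. Two consequences follow from (c). First, a policy that assigns doses $T^*$ with a specified distribution changes the mean outcome by $Eg(T^*)-Eg(T_1)$, provided that $T^*$ and $g(T^*)$ are integrable. This effect is identified if and only if $ET^*=ET_1$. The data can therefore rank ways of distributing the current supply of a drug, although they cannot evaluate a change in the supply. Second, if $g$ is known to be bounded at high doses, or constant on a given interval, then all differences $g(t)-g(t')$ are identified.

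\subsection{Curves with Finitely Many Terms}

\begin{theorem}\label{t2}
Let Assumption~\ref{a1} hold.
\begin{enumerate}
\item[(a)] Suppose that $g(t)=a+bt+\beta'p(t)$, where the $p_l$ are continuous, $Ep_l(T_1)^4<\infty$, and no nonzero linear combination of them is affine. For Lebesgue-almost every choice of the $K$ points, $H$ is invertible and
\[
\sqrt m(\widehat\beta-\beta)\to_d N\big(0,\,H^{-1}\Var(\xi)(H^{-1})'\big).
\]
Here $\xi_l=\psi(u_l,v_l)-\psi(u_l,0)-\psi(0,v_l)+\psi(0,0)$, with $\psi=(Y^*-\Lambda_{Y^*})w/Ew$ and $Y^*=Y_1-\beta'p(T_1)$.
\item[(b)] For any $g$ with a bounded continuous second derivative,
\begin{equation}\label{curv}
\frac{\Cov\{Y_1,(T_1-T_2)(T_2-ET_2)\}}{\Cov(T_1,T_2)\,\Var(T_1-T_2)/2}
=\iint g''(a+x)\,\pi_A(a)\pi_X(x)\,da\,dx ,
\end{equation}
where $\pi_Z(y)=E\{(Z-EZ)1(Z>y)\}/\Var Z$ is a probability density.
\end{enumerate}
\end{theorem}

A ratio of moments therefore gives a positively weighted average of the causal curvature. The weights are those of Yitzhaki \cite{Yitzhaki}, applied at each level. The product in the numerator resembles the third-moment instruments of Lewbel \cite{Lewbel}, but no skewness is needed here.

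\subsection{Unrestricted Curves}

\begin{theorem}\label{t3}
Let $q>2$ and $R>1$, and let $I$ be a compact interval. For every $\eta>0$, the estimator of Section~\ref{s:np} satisfies
\[
\sup_{\mathcal P(q,R)}P\big(\|\widehat c-c\|_I^\circ>m^{-1/2+\eta}\big)\to0 .
\]
\end{theorem}

The estimator uses two doses and one outcome from each cluster. Its rate does not depend on the smoothness of $g$.

\begin{corollary}\label{c1}
In the setting of Theorem~\ref{t3}, let $\lambda$ be a shape contrast with doses in the interior of $I$. For any $\widehat r$ and any $\eta>0$, uniformly over $\mathcal P(q,R)$,
\begin{equation}\label{oracle}
\lambda(\widehat g)-\lambda(g)=\lambda(\widehat r)-\lambda(r)+O_p(m^{-1/2+\eta}).
\end{equation}
If the restriction of $g$ to $I$ also ranges over a H\"older ball of order $s>0$ centered at zero, then the minimax rate in probability for $\lambda(g)$ is $m^{-s/(2s+1)}$. This is the same as without confounding.
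\end{corollary}

By \eqref{oracle}, any limiting distribution of $\lambda(\widehat r)-\lambda(r)$ at a rate $m^{-\gamma}$ with $\gamma<1/2$ is also that of the corrected estimator. At such rates the correction adds nothing to the asymptotic variance.

\subsection{The Tail Condition Is Sharp}

\begin{theorem}\label{t4}
For every $n\ge2$ and $\eta>0$ there is $R$ such that, for every shape contrast $\lambda$ and every sequence of estimators $\widehat\lambda$,
\[
\liminf_{m\to\infty}\ \sup_{\mathcal P(2,R)}P\big(|\widehat\lambda-\lambda(g)|>m^{-1/4-\eta}\big)\ge\tfrac12 .
\]
This remains true if $g$ is restricted to any H\"older ball centered at zero, and the four normal errors are independent with known variances.
\end{theorem}

In particular, for each $s>1/2$ the rate of Corollary~\ref{c1} is unattainable when $q=2$ and $R$ is large. In the proof, a small oscillation in the distribution of preferences combines with an oscillation in the within-cluster confounding. Neither can be detected, but their product looks like a dose effect.

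\section{A Worked Example}

Adding a quadratic term to the four standard methods does not achieve the same result. Let $A$ and $X$ be standard normal, $U=A^2$, $V=X^2$ and $g=0$, so that Assumption~\ref{a1} holds and the dose has no effect. By symmetry, $T$ is uncorrelated with $T^2$ and with $Y$ at both levels.

The within-cluster variance of $T^2=A^2+2AX+X^2$ is $6$, and its within-cluster covariance with $Y$ is $2$. For cluster means the corresponding values are $2+6/n$ and $2+2/n$. The coefficient of $T^2$ therefore behaves as follows when $m\to\infty$.
\begin{center}
\begin{tabular}{ccccc}
\hline
IVA & OLS & FE & LMM & Estimator \eqref{betahat}\\
\hline
$(n+1)/(n+3)$ & $1/2$ & $1/3$ & between $1/3$ and $1/2$ & $0$\\
\hline
\end{tabular}
\end{center}
The LMM entry holds for any nonnegative estimate of the random intercept variance, because LMM weights the between-cluster variation less than OLS does and more than FE does. All four methods report a convex effect that does not exist.

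\section{Discussion}

Under the additive two-level model, the analyst need not decide which type of confounding dominates in order to learn the shape of a dose--response curve. That decision matters for the linear term, where the bias formulae of \cite{Li20} remain the guide. With normal dose errors and sufficiently light-tailed confounders, shape contrasts can be estimated at the rate of an unconfounded study, even from clusters of two.

These conclusions need stronger assumptions than the linear bias formulae, which use only second moments. Clusters must shift the dose distribution without otherwise changing it. For $n\ge3$ this can be examined, since it implies that $T_1-T_2$ is independent of $T_3$. Failure of the analogous assumption is a known source of bias in nonlinear Mendelian randomization \cite{Burgess}. The curve must also be common to all clusters. If high-dose facilities have steeper dose effects, that heterogeneity will be read as curvature.

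Our results are asymptotic, and we have not run simulations or analyzed patient data. The estimator \eqref{betahat} is simple to compute. The estimator of Theorem~\ref{t3} uses the constants $q$ and $R$ and an infinite-dimensional minimization, and its rate may become visible only in very large samples. A practical algorithm with the same guarantee, and the exact minimax rate for $q=2$, remain open.

\begin{thebibliography}{99}\small
\bibitem{Li20} Li Y, Lee Y, Port FK and Robinson BM. The impact of unmeasured within- and between-cluster confounding on the bias of effect estimators from fixed effects, mixed effects and instrumental variable models. arXiv:2005.09780, 2020.
\bibitem{Li15} Li Y, Lee Y, Wolfe RA, et al. On a preference-based instrumental variable approach in reducing unmeasured confounding-by-indication. \emph{Stat Med} 2015; 34: 1150--1168.
\bibitem{Holford} Holford TR. The estimation of age, period and cohort effects for vital rates. \emph{Biometrics} 1983; 39: 311--324.
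\bibitem{NPV} Newey WK, Powell JL and Vella F. Nonparametric estimation of triangular simultaneous equations models. \emph{Econometrica} 1999; 67: 565--603.
\bibitem{GuoSmall} Guo Z and Small DS. Control function instrumental variable estimation of nonlinear causal effect models. \emph{J Mach Learn Res} 2016; 17(100): 1--35.
\bibitem{LiGuo} Li S and Guo Z. Causal inference for nonlinear outcome models with possibly invalid instrumental variables. arXiv:2010.09922, 2020.
\bibitem{GZB} Guo Z, Zheng M and B\"uhlmann P. Robustness against weak or invalid instruments: exploring nonlinear treatment models with machine learning. \emph{J Mach Learn Res} 2026; 27(198): 1--67.
\bibitem{DHS} D'Haultf\oe uille X, Hoderlein S and Sasaki Y. Nonparametric difference-in-differences in repeated cross-sections with continuous treatments. arXiv:2104.14458, 2021.
\bibitem{Kotlarski} Kotlarski I. On characterizing the gamma and the normal distribution. \emph{Pacific J Math} 1967; 20: 69--76.
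\bibitem{HNIP} Hausman JA, Newey WK, Ichimura H and Powell JL. Identification and estimation of polynomial errors-in-variables models. \emph{J Econometrics} 1991; 50: 273--295.
\bibitem{Schennach} Schennach SM. Nonparametric regression in the presence of measurement error. \emph{Econometric Theory} 2004; 20: 1046--1093.
\bibitem{FanTruong} Fan J and Truong YK. Nonparametric regression with errors in variables. \emph{Ann Stat} 1993; 21: 1900--1925.
\bibitem{Lacour} Lacour C. Rates of convergence for nonparametric deconvolution. \emph{C R Math} 2006; 342: 877--882.
\bibitem{Ransford} Ransford T. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.
\bibitem{JungGao} Jung J and Gao C. Sharp inequalities between total variation and Hellinger distances for Gaussian mixtures. arXiv:2602.03202, 2026.
\bibitem{Yitzhaki} Yitzhaki S. On using linear regressions in welfare economics. \emph{J Bus Econ Stat} 1996; 14: 478--486.
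\bibitem{Lewbel} Lewbel A. Constructing instruments for regressions with measurement error when no additional data are available, with an application to patents and R\&D. \emph{Econometrica} 1997; 65: 1201--1213.
\bibitem{Burgess} Burgess S. Violation of the constant genetic effect assumption can result in biased estimates for non-linear Mendelian randomization. \emph{Hum Hered} 2023; 88: 79--90.
\bibitem{Stone} Stone CJ. Optimal rates of convergence for nonparametric estimators. \emph{Ann Stat} 1980; 8: 1348--1360.
\end{thebibliography}

\appendix
\section{Appendix: Proofs}

\subsection{Identification: Proof of Theorem~\ref{t1}}

(a) By \eqref{weight} and independence, $\Lambda_Z$ depends only on $v$ when $Z$ is a function of $(A,U)$, and only on $u$ when $Z$ is a function of $(X_1,V_1)$. In both cases $\Delta_Z=0$. Since $\Delta_Z$ is linear in $Z$, (a) follows.

(b) The same argument gives $\Delta_{f(T_1)}=0$ for affine $f$. For general $f$, let $F=f(A+X_1)$ and
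\[
F^\circ=F-E(F\mid A)-E(F\mid X_1)+EF .
\]
Then $\Delta_F=\Delta_{F^\circ}$. Also $E(F^\circ\mid A)=E(F^\circ\mid X_1)=0$, so $\Lambda_{F^\circ}$ vanishes on both axes. Hence
\begin{equation}\label{inter}
\Delta_F(u,v)=\frac{E(F^\circ e^{vA+uX_1})}{M_A(v)M_X(u)} .
\end{equation}
If this vanishes on $\mathcal S$, uniqueness of the Laplace transform gives $F^\circ=0$ almost surely. The densities are positive, so
\[
f(a+x)-f(a+x')-f(a'+x)+f(a'+x')=0
\]
for almost all $(a,a',x,x')$, and by continuity for all of them. Taking $a'=x'=0$ shows that $f-f(0)$ is continuous and additive, hence linear.

(c) The functions $\Delta_{Y_1}$ and $\Delta_{f(T_1)}$ depend only on the distribution of the data. By (a) and (b), two compatible curves differ by an affine function. Conversely, replacing $(g(t),U,V_j)$ by $(g(t)+a+bt,\ U-a-bA,\ V_j-bX_j)$ preserves both the data and Assumption~\ref{a1}. \qed

\subsection{Reweighted Estimator: Proof of Theorem~\ref{t2}}

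(a) The functions $\Delta_{p_l(T_1)}$ are real analytic on $\mathcal S$, and linearly independent by Theorem~\ref{t1}(b). Thus $\det H$ is analytic on $\mathcal S^K$ and not identically zero, so its zero set has measure zero. Off that set, $\widehat H\to_pH$ and
\[
\widehat\beta-\beta=\widehat H^{-1}\big(\widehat\Delta_{Y^*}(u_l,v_l)\big)_{l\le K},\qquad \Delta_{Y^*}=0 .
\]
Each $\widehat\Lambda_{Y^*}$ is a ratio of sample means with influence function $\psi$, which has finite variance by the fourth moment conditions. The delta method and Slutsky's theorem give the limit.

(b) Apply $\partial_u\partial_v$ at the origin to Theorem~\ref{t1}(a). The left side gives the third joint cumulant of $Y_1$, $T_1-T_2$ and $T_2$, which is the numerator in \eqref{curv}. By \eqref{inter}, the right side gives $E\{g(A+X)(A-EA)X\}$. Now use $\Cov\{Z,f(Z)\}=\Var(Z)\int f'\pi_Z$, a consequence of Fubini's theorem, first for $X$ and then for $A$. Finally, $\Cov(T_1,T_2)=\Var A$ and $\Var(T_1-T_2)=2\Var X$. \qed

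\subsection{Bias-Corrected Estimator: Proof of Theorem~\ref{t3}}

We separate the two levels on the real axis, where moment generating functions have no zeros, and then continue analytically to the imaginary axis. Throughout, $\nu=q/(q-1)<2$, $\varphi_\sigma$ is the $N(0,\sigma^2)$ density, and $\Lap f(z)=\int e^{za}f(a)\,da$. Constants $C$ may change from line to line. They depend only on $q$, $R$, $I$ and, once it is fixed, $\kappa$.

For $C_0\ge1$, say that a continuous function $f$ \emph{belongs to $\mathcal G(C_0)$ with variance $\varsigma^2$} if $\varsigma^2\in[1/C_0,C_0]$, $\Lap f$ converges absolutely on $\mathbb C$, and
\[
|e^{-\varsigma^2z^2/2}\Lap f(z)|\le C_0\exp(C_0|z|^\nu)\qquad(z\in\mathbb C).
\]

\begin{lemma}\label{l1}
For every $C_0\ge1$ and $\eta\in(0,1)$ there are $\delta,\varepsilon_0>0$ with the following property. Let $f_1,f_2$ belong to $\mathcal G(C_0)$ with variances satisfying $|\varsigma_1^2-\varsigma_2^2|\le\delta$. If $0<\varepsilon\le\varepsilon_0$ and $|\Lap f_1(x)-\Lap f_2(x)|\le\varepsilon e^{C_0x^2}$ for all real $x$, then $\sup|f_1-f_2|\le\varepsilon^{1-\eta}$.
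\end{lemma}

\begin{proof}
Put $\rho_0=\{\eta/(4C_0)\}^{1/2}$ and $\rho_1=2C_0^{1/2}$. Choose $\rho_2>\rho_1$ so large that
\[
2\log(1+2\rho_1/\rho_0)\le(\eta/4)\log(\rho_2/\rho_0),
\]
and put $\delta=\rho_2^{-2}$. With $\ell=\log(1/\varepsilon)$, define
\[
F(z)=e^{-\varsigma_1^2z^2/2}\{\Lap f_1(z)-\Lap f_2(z)\},\qquad \Omega(z)=\ell^{-1}\log|F(\sqrt\ell\,z)| .
\]
The function $F$ is entire, so $\Omega$ is subharmonic. On the segment $[-\rho_0,\rho_0]$ we have $\Omega\le-1+\eta/4$. Since $|F(z)|\le2C_0\exp(C_0|z|^\nu+\delta|z|^2/2)$, on the circle $|z|=\rho_2$ we have
\[
\Omega\le\tfrac12+\ell^{-1}\log(2C_0)+C_0\rho_2^\nu\,\ell^{\nu/2-1}\le1
\]
for small $\varepsilon$, because $\nu<2$.

Let $G(z)=\log|\zeta|$, where $z=\rho_0(\zeta+\zeta^{-1})/2$ and $|\zeta|\ge1$. This function is continuous, zero on the segment and harmonic off it, and
\[
\log(|z|/\rho_0)\le G(z)\le\log(1+2|z|/\rho_0).
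\]
The maximum principle on the disc $|z|<\rho_2$ with the segment removed gives
\[
\Omega\le-1+\eta/4+2G/\log(\rho_2/\rho_0).
\]
Hence $\Omega\le-1+\eta/2$ on $|z|\le\rho_1$. In particular, $|\Lap f_1(\ii u)-\Lap f_2(\ii u)|\le\varepsilon^{1-\eta/2}$ for real $|u|\le\rho_1\sqrt\ell$.

For $|u|>\rho_1\sqrt\ell$ and small $\varepsilon$, membership in $\mathcal G(C_0)$ gives $|\Lap f_j(\ii u)|\le e^{-u^2/(4C_0)}$. The integral of this bound over that range is $O(\varepsilon)$. Fourier inversion now gives $\sup|f_1-f_2|=O(\sqrt\ell\,\varepsilon^{1-\eta/2})$, which is at most $\varepsilon^{1-\eta}$ for small $\varepsilon$.
\end{proof}

We next record the consequences of Assumption~\ref{a2}. Let $h(a)=E(U\mid A=a)$ and $k(x)=E(V\mid X=x)$. With $\gamma_A=\Cov(A^0,U^0)/\sigma^2$, so that $|\gamma_A|\le R$,
\begin{equation}\label{mix}
f_A(a)=E\varphi_\sigma(a-A^1),\qquad
h(a)f_A(a)=E[\{\gamma_A(a-A^1)+U^1\}\varphi_\sigma(a-A^1)].
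\end{equation}
The same formulae hold for $f_X$ and $kf_X$. Also $f_T=f_A*f_X$ and
\[
c(t)f_T(t)=E\{Uf_X(t-A)\}+E\{Vf_A(t-X)\}.
\]
These six functions and their derivatives of any fixed order are bounded uniformly over $\Theta(q,R)$. The three densities are uniformly bounded away from zero on each compact set, since $P(|A^1|+|X^1|\le C)\ge1/2$.

Young's inequality gives $Ee^{y|A^1|}\le Re^{Cy^\nu}$ for $y\ge0$, and likewise for $X^1$. By \eqref{mix} and the Cauchy--Schwarz inequality, $f_A$ and $hf_A$ belong to $\mathcal G(C)$ with variance $\sigma^2$, and $f_X$ and $kf_X$ belong to it with variance $\tau^2$.

Now define
\[
d(t,a)=h(a)+k(t-a)-c(t),\qquad D_t(a)=f_T(t)f_A(a)f_X(t-a)\,d(t,a).
\]
For $t\in I$, \eqref{mix} gives
\[
D_t(a)=E\{(\Xi_0+\Xi_1a)\varphi_\sigma(a-A^1)\varphi_\tau(t-a-X^1)\},
\]
where $\Xi_0,\Xi_1$ do not depend on $a$ and have fourth moments at most $C$. The product of the two normal densities is $\Xi_2\varphi_\varsigma(a-\mu)$. Here $\varsigma^2=\sigma^2\tau^2/(\sigma^2+\tau^2)$, $\mu$ is a convex combination of $A^1$ and $t-X^1$, and $\Xi_2\in[0,C]$ does not depend on $a$. Thus
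\[
e^{-\varsigma^2z^2/2}\Lap D_t(z)=E[\Xi_2\{\Xi_0+\Xi_1(\mu+\varsigma^2z)\}e^{z\mu}],
\]
and $D_t$ belongs to $\mathcal G(C)$ with variance $\varsigma^2$.

\begin{lemma}\label{l2}
For all $\kappa>0$ and $\eta\in(0,1)$ there is $\varepsilon_1>0$ such that, for $\theta,\tilde\theta\in\Theta(q,R)$ and $0<\varepsilon\le\varepsilon_1$,
\[
\|J_\theta-J_{\tilde\theta}\|_\kappa\le\varepsilon\quad\text{implies}\quad\|c_\theta-c_{\tilde\theta}\|_I^\circ\le\varepsilon^{1-\eta}.
\]
\end{lemma}

\begin{proof}
The variable $X_2$ has mean zero and is independent of $(A,U,X_1,V_1)$. Therefore $J_0=M_AM_X$, $J_1=M_A'M_X$ and
\[
J_2(t,z)=f_T(t)^2M_X(z)E\{d(t,A)e^{zA}\mid T_1=t\}=M_X(z)\Lap D_t(z).
\]
For real $z$ these equations can be solved in turn; the first solution is Kotlarski's identity:
\begin{equation}\label{solve}
\log M_A(z)=\int_0^z\frac{J_1}{J_0},\qquad M_X=\frac{J_0}{M_A},\qquad \Lap D_t=\frac{J_2(t,\cdot)}{M_X}.
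\end{equation}
On the real axis, $M_A$, $M_X$, $|J_1|$ and $|J_2(t,\cdot)|$ for $t\in I$ are at most $Ce^{Cz^2}$. By Jensen's inequality, so are $1/M_A$ and $1/M_X$. It follows from \eqref{solve} that each of $\log M_A$, $M_A$, $M_X$, $\log M_X$ and $\Lap D_t$ differs between $\theta$ and $\tilde\theta$ by at most $C\varepsilon e^{Cz^2}$.

Next, $|\log M_A(z)-\sigma^2z^2/2|=|\log Ee^{zA^1}|\le Cz^\nu$ for $z\ge1$. Hence
\[
|\sigma^2-\tilde\sigma^2|\le Cz^{\nu-2}+C\varepsilon e^{Cz^2}\qquad(z\ge1).
\]
Taking $z$ large and then $\varepsilon$ small makes this difference as small as we wish, uniformly over the class. The same holds for $\tau^2$, and therefore for $\varsigma^2$.

Lemma~\ref{l1}, applied with $C\varepsilon$ and $\eta/2$, shows that $f_A$, $f_X$ and $D_t$ differ between the two models by at most $C\varepsilon^{1-\eta/2}$ in the supremum norm, uniformly in $t\in I$. The same is then true of $f_T=f_A*f_X$. Dividing by the densities gives $|d-\tilde d|\le C\varepsilon^{1-\eta/2}$ on $I\times[0,1]$.

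Finally, direct integration gives
\[
\int_0^1d(t,a)\,da+\int_0^t\{d(y,1)-d(y,0)\}\,dy
=-c(t)+\int_0^1h+\int_{-1}^0k+t\{h(1)-h(0)\},
\]
because the two integrals on the left contribute $\int_{t-1}^tk$ with opposite signs. The right side is $-c$ plus an affine function. Hence $\|c-\tilde c\|_I^\circ\le C\varepsilon^{1-\eta/2}\le\varepsilon^{1-\eta}$ for small $\varepsilon$.
\end{proof}

\begin{lemma}\label{l3}
There is $\kappa=\kappa(q,R,I)$ such that $E\|\widehat J-J_\theta\|_\kappa\le C(\log m)^3m^{-1/2}$ for $m\ge3$, uniformly over $\mathcal P(q,R)$.
\end{lemma}

\begin{proof}
For real $z$, let
\[
P_z(t)=f_T(t)E(e^{zT_2}\mid T_1=t),\qquad Q_z(t)=f_T(t)E\{(U+V_1)e^{zT_2}\mid T_1=t\},
\]
so that $J_2(\cdot,z)=P_0Q_z-Q_0P_z$. The Fourier transforms of $P_z$ and $Q_z$ at $u$ are
\begin{gather*}
M_A(z+\ii u)M_X(\ii u)M_X(z),\\
\{\Lap(hf_A)(z+\ii u)M_X(\ii u)+M_A(z+\ii u)\Lap(kf_X)(\ii u)\}M_X(z).
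\end{gather*}
Both are bounded in modulus by $Ce^{Cz^2-u^2/C}$. By convolution, so is the transform of $J_2(\cdot,z)$. Convolution with $S_N$ truncates a Fourier transform to $[-N,N]$. It therefore changes $P_z$ and $J_2(\cdot,z)$ by at most $Ce^{Cz^2-N^2/C}$, uniformly on $\mathbb R$.

Integrating out the second cluster in each summand of $\widehat J_2$ gives
\[
E\widehat J_2(t,z)=E\big[S_N(t-T_1)Y_1\{e^{zT_2}(S_N*P_0)(T_1)-(S_N*P_z)(T_1)\}\big].
\]
If $S_N*P_0$ and $S_N*P_z$ are replaced by $P_0$ and $P_z$, the right side becomes $\{S_N*J_2(\cdot,z)\}(t)$. Since $|S_N|\le N$, the bias of $\widehat J_2$ is at most $CNe^{Cz^2-N^2/C}\le Ce^{Cz^2}/m$.

For the random error we use the elementary inequality
\[
\sup_{I\times\mathbb R}|F|\le C\int_I\!\int_{\mathbb R}\big(|F|+|\partial_tF|+|\partial_zF|+|\partial_t\partial_zF|\big)\,dz\,dt
\]
with $F=e^{-\kappa z^2}(\widehat J_2-E\widehat J_2)$. We have $|S_N'|\le N^2$ and $EY_1^4\le C$. So each summand of $\widehat J_2$, and each of its three derivatives above, has $L^2$ norm at most $CN^3e^{Cz^2}$, with $C$ independent of $\kappa$. The summands are independent. Taking $\kappa$ larger than the constants multiplying $z^2$ in these bounds gives $E\sup|F|\le CN^3m^{-1/2}$. The estimators $\widehat J_0$ and $\widehat J_1$ are unbiased and are treated in the same way.
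\end{proof}

We can take $\kappa$ so large that the continuous functions $e^{-\kappa z^2}J_\theta$ vanish as $|z|\to\infty$. They then form a separable set, so $\widehat\theta$ can be chosen measurably from a countable subset of $\Theta(q,R)$. By its definition,
\[
\|J_{\widehat\theta}-J_\theta\|_\kappa\le2\|\widehat J-J_\theta\|_\kappa+1/m .
\]
By Lemma~\ref{l3} and Markov's inequality, this is at most $(\log m)^4m^{-1/2}$ with probability at least $1-C/\log m$. Lemma~\ref{l2} completes the proof of Theorem~\ref{t3}. \qed

\subsection{Proof of Corollary~\ref{c1}}

Equation \eqref{oracle} follows from $|\lambda(\widehat c-c)|\le\|\widehat c-c\|_I^\circ\sum|\lambda_l|$.

For the upper bound we use the standard result that local polynomial regression has pointwise error $O_p(m^{-s/(2s+1)})$ when, near the point, the regression function lies in a H\"older ball of order $s$, the design density is bounded above and away from zero, and the conditional variance is bounded \cite{Stone}. The error bound depends only on these constants. We apply it to the independent pairs $(T_{i1},Y_{i1})$. The first two conditions hold for $r=g+c$ and $f_T$ by the bounds following \eqref{mix}. The third holds because
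\[
f_T(t)E(U^2+V_1^2\mid T_1=t)=E\{U^2f_X(t-A)\}+E\{V^2f_A(t-X)\}\le C .
\]
For small $\eta$ the remainder in \eqref{oracle} is of smaller order.

For the lower bound, let $A,X_j,V_j$ be independent standard normal and let $U=0$. Compare $g=0$ with $g(t)=\delta b^s\Psi\{(t-t_1)/b\}$, where $b=m^{-1/(2s+1)}$ and $\Psi$ is smooth and compactly supported with $\Psi(0)=1$. For small $\delta$ and large $m$, both models are allowed and their contrasts differ by $|\lambda_1|\delta b^s$. Their Kullback--Leibler divergence is $O(mn\delta^2b^{2s+1})=O(n\delta^2)$. The two-point bound gives the rate, and neither model has any confounding. \qed

\subsection{Lower Bound: Proof of Theorem~\ref{t4}}

Here constants may depend on $n$, $\eta$ and $\lambda$. Choose $\sigma^2\in(0,1)$ so that
\[
\eta_0=2(n+1)\sigma^2/(1-\sigma^2)<\eta,
\]
and let $R=\max(4,\sigma^{-2})$. The average of $|\sum_l\lambda_le^{\ii\omega t_l}|^2$ over an interval of values of $\omega$ tends to $\sum\lambda_l^2$ as the length grows, uniformly in the position. We can therefore choose $\omega$ and a phase $\vartheta$, depending on $m$, with
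\[
0\le\omega-\sqrt{2(n+1)\log m}\le C,\qquad \sum_l\lambda_l\cos(\omega t_l+\vartheta)\ge1/C .
\]
Put
\[
\omega'=\frac{\omega}{1-\sigma^2},\qquad \chi=\exp\Big\{-\frac{\sigma^2\omega^2}{2(1-\sigma^2)}\Big\},\qquad \varepsilon=\frac{m^{-1/4}}{\log m}.
\]

\emph{Model 0.} Let $A^0,X_j^0\sim N(0,\sigma^2)$, $A^1,X_j^1\sim N(0,1-\sigma^2)$ and $U,V_j^0\sim N(0,1)$, all independent. Let $V_j=V_j^0$, and let the curve be $g_0(t)=\tfrac12\varepsilon\chi^2\cos(\omega t+\vartheta)$.

\emph{Model 1.} Multiply the density of $A^1$ by $1+\cos(\omega'A^1)$ and renormalize. Let $V_j=V_j^0+\varepsilon\cos(\omega'X_j^1+\vartheta)$, and let the curve be zero.

The new density of $A^1$ is at most twice the old one, so $E\exp(|A^1|^2/R)\le2\sqrt2$, and both models lie in $\mathcal P(2,R)$ for large $m$. The function $g_0$ and each of its derivatives tend to zero uniformly, so both curves eventually lie in any H\"older ball centered at zero. The two contrasts differ by at least $\varepsilon\chi^2/C=m^{-1/4-\eta_0-o(1)}$, which eventually exceeds $2m^{-1/4-\eta}$. It remains to show that the total variation distance between the two samples tends to zero.

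Let $E_0,E_1$ denote expectations in the two models, and let $T=(T_1,\dots,T_n)$. In Model 0, the variables $A^1,X_1^1,\dots,X_n^1$ are independent given $(A,X_1,\dots,X_n)$, and
\[
E_0(\cos\omega'A^1\mid A)=\chi\cos\omega A,\qquad
E_0\{\cos(\omega'X_j^1+\vartheta)\mid X_j\}=\chi\cos(\omega X_j+\vartheta).
\]
Given $T$, the variable $A$ is normal with variance $1/(n+1)$. Hence $|E_0(e^{\ii\omega A}\mid T)|$ and $|E_0(e^{2\ii\omega A}\mid T)|$ are at most $1/m$. The ratio of the densities of $T$ in the two models is therefore $1+O(1/m)$, uniformly in $T$. By Bayes' formula and the product formula for cosines, again uniformly in $T$,
\begin{align}
E_1\{\varepsilon\cos(\omega'X_j^1+\vartheta)\mid T\}
&=\frac{\varepsilon\chi\,E_0[\cos\{\omega(T_j-A)+\vartheta\}(1+\chi\cos\omega A)\mid T]}{1+\chi E_0(\cos\omega A\mid T)}\notag\\
&=g_0(T_j)+O(1/m).\label{match}
\end{align}

In both models $(Y_j-U)_{j\le n}$ is a standard normal vector, independent of everything else, plus a shift $b$ with $|b_j|\le\varepsilon$. Its density given $T$ is $\phi(y)E\{\exp(y'b-|b|^2/2)\mid T\}$, where $\phi$ is the standard normal density on $\mathbb R^n$. Taylor's theorem gives
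\[
|\exp(y'b-|b|^2/2)-1-y'b|\le C\varepsilon^2e^{C|y|}.
\]
By \eqref{match}, the two conditional densities differ by at most $C(\varepsilon^2+1/m)e^{C|y|}\phi(y)$. The density in Model 0 is at least $e^{-C|y|}\phi(y)/C$. The chi-squared divergence for one cluster is thus $O(\varepsilon^4+m^{-2})=o(1/m)$. Adding the independent variable $U$, which has the same distribution in both models, cannot increase it.

The total variation distance for $m$ clusters therefore tends to zero. No estimate can be within $m^{-1/4-\eta}$ of both contrasts, so the two error probabilities sum to at least $1-o(1)$. \qed

\end{document}
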